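# RETRODICT: One Autoregressive Model, Two Sharp Inequalities for Causal Strength in Event Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A next-token model is often the best available description of a stream of fault codes or clinical events. What does it reveal about which events cause which? We consider sequences of length $L$ over $q$ event types, with no hidden confounders, and measure a direct effect by its conditional mutual information given the rest of the history. The model's excess cross-entropy is controlled only on average over real histories.

We present RETRODICT, which computes a score for each pair of positions from the model and, at fixed accuracy and vocabulary, $O(\log L)$ held-out sequences. For every process, the true strengths lie with high probability in an explicit polytope determined by the scores and the losses. This requires no sparsity, Markov or faithfulness assumption. The polytope is sharp in the worst case. For $q\ge16$, and within an entropy budget of $\log\lfloor q/8\rfloor$, every score profile has a model for which the points of the polytope cannot be told apart without exponentially many sequences.

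When all edges have strength at least $\gamma<\log2$ and all excess losses are at most $\epsilon<\gamma$, this determines the price of prediction error. Finding every edge costs $\epsilon/(\gamma-\epsilon)$ false edges per true edge and per position, a constant that is optimal as $q\to\infty$. The sample complexity of exact recovery jumps from $\Theta(\log L)$ to $e^{\Omega(L)}$ at $\epsilon=\gamma^2/(\log q+O(1))$.

## 1 Introduction

A vehicle logs hundreds of fault codes before it breaks down, and a hospital records a long chain of events before a diagnosis. Engineers and clinicians want to know which of these events acted directly on which others. Counting cannot tell them, because a test for a direct effect conditions on the history, and long histories do not repeat.

Math [1] and Math and Lienhart [2] propose to read the required conditionals from a pretrained autoregressive (AR) model. They argue for a *prediction–causality duality*, in which the model's excess cross-entropy $\epsilon$ controls the error of causal discovery.

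Lagged effects are the obstacle. To test whether an early event acts on a late one, we must edit the history and query the model again. The edited history may be one that almost never occurs, and a validation loss says almost nothing about it. We could instead resample the early event from the model's own posterior given all the others. That posterior multiplies up to $L$ inexact factors, so the usual error bound grows to $L\epsilon$.

Our key observation is that one statistic has two readings. It measures how much a cause helps to predict a later event. It also measures how much that event helps to *retrodict* the cause, that is, to guess it afterwards. We admit a factor into the posterior only when it improves retrodiction on held-out data. Every overstated effect then uses up error that entered the posterior earlier, and **the same error cannot be spent twice**.

Our contributions are:

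- **A duality for every process.** Two families of linear inequalities relate the scores, the true strengths and the excess losses (Thm. 1).
- **Worst-case completeness.** For $q\ge16$, and within the entropy budget, every solution of these inequalities can be approximately realized behind one model and statistically indistinguishable data (Thm. 2). This holds against procedures with unlimited computation and full access to the model.
- **Sharp consequences.** We obtain the noise floor without faithfulness (Cor. 1). Under strong faithfulness we obtain the minimax number of false edges (Cor. 2) and the transition for exact recovery (Cor. 3). A single sequence cannot identify the graph (Prop. 1), but it can be scored accurately after calibration (Cor. 4).

## 2 Related Work

**AR Models as Independence Tests.** The question comes from [1, 2]. These papers bound the error of one conditional mutual information (CMI) estimate by $O(\sqrt\epsilon\log(1/\epsilon))$. They test binary event indicators, whereas we test whole tokens, and they treat lags by randomizing the intermediate events. We take $\epsilon$ to be the quantity they monitor: validation loss minus the entropy of the process. If their accuracy assumption is imposed at every possible history instead, our lower bounds do not apply, but no validation loss can certify it.

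**Model-Based Conditional Independence Testing.** Model-X tests [3], including their held-out version [4], assume that the law of the cause given the other variables is known. Their sensitivity to errors in that law is studied in [6, 7]. Our statistic is the logarithm of the e-statistic of Grünwald, Henzi and Lardy [5], with an estimated law in place of the true one. Lem. 1(i) extends their Proposition 4 to this case. Lem. 1(ii) uses the variational bound of Barber and Agakov [8]. What we add is the sequential construction of the estimated law, the joint constraint this puts on all tests of one cause, and the converse.

**Nonparametric Structure Learning.** Guarantees from samples alone rely on structure such as small Markov boundaries [9] or poly-forests [10]. Without structure, conditional independence testing is hard [11, 12]. We borrow from [11] the idea of hiding information in the conditioning variables, and from [12, 13] the argument that unrepeated contexts reveal nothing. Here the hidden information must also fit a loss budget at every position, while one fixed model remains accurate. Describing all parameter values compatible with the evidence is the program of partial identification [14].

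## 3 Background and Problem Formulation

**Notations.** Logarithms are natural and $z_+=\max(z,0)$. We write $x_{<t}^{-j}$ for the history $x_{<t}$ with position $j$ deleted, and $x^{j\leftarrow a}$ for $x$ with $x_j$ replaced by $a$.

**Data-Generating Process.** The sequence $X=(X_1,\dots,X_L)$ has an arbitrary law $P$ on $\mathcal X^L$, where $|\mathcal X|=q$. An outcome, such as a failure, can be appended as a last token.

**Definition 1 (Strength and Causal Graph).** For $j<t$, the *strength* of $j\to t$ is
$$I_{jt}=I\big(X_j;X_t\mid X_{<t}^{-j}\big).$$
The edge set is $\mathcal E=\{(j,t):I_{jt}>0\}$.

If $P$ has full support, $I_{jt}>0$ exactly when $P(\cdot\mid x_{<t})$ depends on $x_j$. Under temporal precedence and causal sufficiency, this says that $X_j$ has a controlled direct effect on $X_t$. We use those two assumptions only for this interpretation. By the chain rule,
$$\sum_{j<s\le t}I_{js}=H(X_j\mid X_{<j})-H(X_j\mid X_{\le t}^{-j})\le\log q.\tag{1}$$

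**Definition 2 (Excess Loss).** A model $Q$ is a family of next-token laws $Q_t(\cdot\mid x_{<t})$. Its excess loss at $t$ is
$$\epsilon_t=\mathbb E_P\,D_{\mathrm{KL}}\big(P(\cdot\mid X_{<t})\,\|\,Q_t(\cdot\mid X_{<t})\big).$$
We also write $Q$ for the process that the model generates.

A *procedure* receives $Q$ and $n$ independent held-out sequences from $P$. It may be randomized.

**Definition 3 (Strong Faithfulness).** The class $\mathcal C(\gamma,\epsilon)$ consists of the pairs $(P,Q)$ in which every edge has strength at least $\gamma$ and every $\epsilon_t$ is at most $\epsilon$.

In this class a position has at most $(\log q)/\gamma$ children, by (1). It may have any number of parents.

## 4 The RETRODICT Framework

### 4.1 The Retrodiction Filter

Fix an accuracy $\zeta\in(0,1]$. Smooth the model to $\tilde Q_t=(1-\zeta/5)Q_t+\zeta/(5q)$, with excess losses $\tilde\epsilon_t$, and put $B=\log(5q/\zeta)$. Then
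$$\tilde Q_t\ge e^{-B},\qquad \tilde\epsilon_t\le\epsilon_t-\log(1-\zeta/5)\le\epsilon_t+\zeta/4.\tag{2}$$

Fix a source $j$. For a set $C$ of later positions, define a posterior over its value $a\in\mathcal X$ by
$$\pi_C(a\mid x)\ \propto\ \tilde Q_j(a\mid x_{<j})\prod_{s\in C}\tilde Q_s\big(x_s\mid x_{<s}^{j\leftarrow a}\big).$$
For $C\subseteq\{j+1,\dots,t-1\}$, the *gain* at $t$ is
$$g_{j,C,t}(x)=\log\frac{\tilde Q_t(x_t\mid x_{<t})}{\bar Q(x_t\mid x_{<t}^{-j})},\qquad 
\bar Q(\cdot\mid x_{<t}^{-j})=\sum_a\pi_C(a\mid x)\,\tilde Q_t\big(\cdot\mid x_{<t}^{j\leftarrow a}\big).$$

**Algorithm.** For each source $j$, start from $C=\emptyset$. For $t=j+1,\dots,L$:

1. Let $\hat g$ be the held-out mean of $g_{j,C,t}$.
2. Output the score $V_{jt}=(\hat g-\zeta/2)_+$.
3. If $V_{jt}>0$, add $t$ to $C$.

The algorithm does not need to know the losses. It uses $nLq$ teacher-forced forward passes, which can run in parallel, and $O(nL^2q)$ further arithmetic operations.

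### 4.2 Soundness

**Lemma 1 (Two Readings of the Gain).** *Fix $j$ and let $T(C,t)=\mathbb E_P\,g_{j,C,t}(X)$.*

*(i) $T(C,t)=I_{jt}-\tilde\epsilon_t+b(C,t)$, where*
$$b(C,t)=\mathbb E_P\,D_{\mathrm{KL}}\big(P(\cdot\mid X_{<t}^{-j})\,\|\,\bar Q(\cdot\mid X_{<t}^{-j})\big)\ge0.$$

*(ii) If $j<s_1<\dots<s_k\le t$ and $C_i=\{s_1,\dots,s_i\}$, then*
$$\sum_{i=1}^kT(C_{i-1},s_i)\le\min\Big\{B,\ \tilde\epsilon_j+\sum_{j<s\le t}I_{js}\Big\}.$$

**Theorem 1 (Soundness).** *Let $P$ and $Q$ be arbitrary, and let*
$$n\ge\frac{32B^2}{\zeta^2}\Big[\Big(\frac{4B}{\zeta}+2\Big)\log L+\log\frac2\delta\Big].$$
*With probability at least $1-\delta$, for all $j<t$,*
$$\boxed{\,I_{jt}\le V_{jt}+\epsilon_t+\zeta\,}\tag{3}$$
$$\boxed{\,\sum_{j<s\le t}V_{js}\le\epsilon_j+\sum_{j<s\le t}I_{js}\,}\tag{4}$$

*(Proof Sketch)* The two parts of Lem. 1 give the two inequalities. Part (ii) also bounds $|C|$ independently of $L$, so the held-out data can be reused in every test. Full proofs of all results are in Appendix B.

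Inequality (4) contains only one loss term, however many positions it covers.

### 4.3 Completeness

For scores $v\in\mathbb R_{\ge0}^D$ and losses $e=(e_0,\dots,e_D)\in\mathbb R_{\ge0}^{D+1}$, the limit $\zeta\to0$ of (3) and (4) defines the polytope
$$\Lambda(v,e)=\Big\{y\in\mathbb R_{\ge0}^D:\ \ y_i\le v_i+e_i\ \text{ and }\ \sum_{l\le i}v_l\le e_0+\sum_{l\le i}y_l\ \text{ for all }i\Big\}.$$
Write $h=\log\lfloor q/8\rfloor$. This is within an additive constant of the universal budget in (1).

**Theorem 2 (Completeness).** *Fix $q\ge16$, $\eta>0$, losses $e$, and scores $v$ with $\sum_iv_i\le h$. There is $c>0$ such that, for every large $L$, there are positions $j<t_1<\dots<t_D$ and a single model $Q$ with the following property.*

*For every $y\in\Lambda(v,e)$ with $\sum_i\max(y_i,v_i)\le h$, there is a finite family of full-support processes $P^K$, each of which satisfies:*

*(a) $|I_{jt_i}-y_i|\le\eta$, and $I_{jt_i}=0$ if $y_i=0$. Also $I_{jt}=0$ at all other positions.*

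*(b) $\epsilon_j\le e_0+\eta$ and $\epsilon_{t_i}\le e_i+\eta$. All other excess losses are zero.*

*(c) Every edge that does not start at $j$ has strength at least $\log2-\eta$.*

*The family satisfies:*

*(d) For uniformly random $K$ and $n\le e^{cL}$, the law of $n$ sequences from $P^K$ is within total variation $\eta$ of $Q^{\otimes n}$.*

*The process $Q$ itself satisfies (a) with $y=v$.*

*(Proof Sketch)* A position may disclose the source in encrypted form, with a key that depends on the history. The model pays for this in loss, but an observer sees only noise. A later position can decrypt the value and so appear to depend on the source. Hidden information therefore enters at rate at most $e_i$ and can leave only later. These are the constraints that define $\Lambda(v,e)$.

On data from $Q$, Thm. 1 applies with zero losses. It shows that $|V_{jt_i}-v_i|\le\eta+D\zeta$ and that the other scores of $j$ sum to at most $D\zeta$. By (d), the same holds in every family with probability at least $1-\delta-\eta$. So $v$ is the observed score profile.

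Now take any procedure that uses at most $e^{cL}$ sequences and whose conclusions hold with probability $1-\delta$ whenever the losses satisfy (b). It can rule out the $\eta$-neighborhood of an admissible $y$ with probability at most $\delta+\eta$, even when the data come from $Q$ and the model is in fact perfect.

## 5 The Price of Prediction Error

All upper bounds in this section hold on the event of Thm. 1. In the lower bounds, $L$ is large and the other parameters are fixed.

### 5.1 The Noise Floor Without Faithfulness

**Corollary 1 (Noise Floor).** *Let $F_{jt}=\epsilon_j+\sum_{j<s<t}\min(I_{js},\epsilon_s+\zeta)$.*

*(i) For every process, $\sum_{j<s\le t}(V_{js}-I_{js})_+\le F_{jt}$. In particular, $V_{jt}\le F_{jt}$ if $I_{jt}=0$, and $V_{jt}>F_{jt}$ if $I_{jt}>F_{jt}+\epsilon_t+\zeta$.*

*(ii) Let $q\ge16$. Fix $\epsilon>0$ and strengths $y_1,\dots,y_d$, put $F=\epsilon+\sum_i\min(y_i,\epsilon)$, and assume $\sum_iy_i+F+\epsilon\le h$. Suppose a source is known to have earlier effects of these strengths, and all losses are known to be at most $\epsilon$. Deciding with probability $2/3$ whether a later strength is $0$ or $F+\epsilon$ requires $e^{\Omega(L)}$ sequences in the worst case. Nonzero strengths and losses are specified here up to any fixed $\eta>0$.*

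The two parts match as $\zeta,\eta\to0$. The floor therefore depends on how widely a cause spreads its influence, and it is not a function of $\epsilon$ alone.

**Table 1: Order of the floor in long sequences, with all losses equal to $\epsilon$ and $\zeta\le\epsilon$.**

| Earlier effects of the source | Floor |
|---|---|
| $d$ effects, each of strength at least $\epsilon$ | $(d+1)\epsilon$ |
| $\ell$-th strongest of order $e^{-\ell}$ | $\epsilon\log(1/\epsilon)$ |
| $\ell$-th strongest of order $\ell^{-\alpha}$, $\alpha>1$ | $\epsilon^{1-1/\alpha}$ |

### 5.2 Population-Level: False Edges and Exact Recovery

**Corollary 2 (Minimax False Edges).** *Let $0<\epsilon<\gamma$ and $\rho=\epsilon/(\gamma-\epsilon)$.*

*(i) Let $(P,Q)\in\mathcal C(\gamma,\epsilon)$ and $\epsilon'=\epsilon+\zeta<\gamma$. Report the pairs with $V_{jt}\ge\gamma-\epsilon'$. No edge is missed, and a source with $d$ children gets at most $(d+1)\epsilon'/(\gamma-\epsilon')$ false edges. For $\zeta$ small enough, depending only on $q,\gamma,\epsilon$, this count is at most $\lfloor(d+1)\rho\rfloor$, and the total is at most $\rho(|\mathcal E|+L)$.*

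*For the converse, let $q\ge16$ and $\gamma<\log2$. Consider any procedure that, on every pair in $\mathcal C(\gamma,\epsilon)$, misses no edge with probability at least $2/3$.*

*(ii) Let $d\ge0$ and $r\ge1$ be integers with $r<(d+1)\rho$ and $(d+r)\gamma<h$. If the procedure uses $e^{o(L)}$ sequences, then on some pair it reports, with probability at least $1/2$, at least $r$ false edges from a source with $d$ children.*

*(iii) Let $0<\rho_0<\rho$ and let $q$ be large enough. If the procedure uses polynomially many sequences, then on some pair it reports at least $\rho_0(|\mathcal E|+L)$ false edges with probability at least $1/2$.*

**Corollary 3 (Phase Transition).** *Let $q\ge16$ and $0<\gamma<\log2$. The number of sequences needed to recover $\mathcal E$ with probability $2/3$ throughout $\mathcal C(\gamma,\epsilon)$ is*
$$\Theta(\log L)\quad\text{if }\ 0<\epsilon<\frac{\gamma^2}{\log(4q)},\qquad\qquad e^{\Omega(L)}\quad\text{if }\ \epsilon>\frac{\gamma^2}{\log\lfloor q/8\rfloor}.$$

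The ratio of the two thresholds tends to one as $q$ grows. For the $29{,}100$ fault codes of [1], the transition lies between $\gamma^2/11.7$ and $\gamma^2/8.1$. Approximate recovery is much cheaper: by Cor. 2 it needs only $\epsilon\ll\gamma$.

### 5.3 Sample-Level: What One Sequence Shows

**Proposition 1 (One Sequence Is Not Enough).** *Fix $q\ge2$, $\epsilon>0$ and $0<\gamma<\log q$. There is a constant $w$ with the following property. Suppose that throughout $\mathcal C(\gamma,\epsilon)$ a procedure using $n$ sequences reports each true edge with probability at least $1/2$. Then, on some pair in the class with no edges, its expected number of false edges is at least $\frac12\lfloor L/w\rfloor q^{-wn}$.*

For $n=1$ this grows linearly in $L$. Individual sequences can still be explained once the filter has been calibrated. The contribution of $x_j$ to $x_t$ in a particular sequence is
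$$\iota_{jt}(x)=\log\frac{P(x_t\mid x_{<t})}{P(x_t\mid x_{<t}^{-j})}.$$
Let $g_{jt}$ be the gain computed with the set $C$ that the filter held when it tested $t$.

**Corollary 4 (Sample-Level Scores).** *In the setting of Cor. 2(i), let $j$ have $d\ge1$ children. For a fresh sequence $X$,*
$$\frac1d\sum_{t:(j,t)\in\mathcal E}\mathbb E\,\big|g_{jt}(X)-\iota_{jt}(X)\big|\le3\epsilon'+4\sqrt{\epsilon'}.$$

## 6 Conclusion

Next-token loss, averaged over real histories, does control the discovery of lagged direct effects, provided a logarithmic number of held-out sequences is available. Inequalities (3) and (4) say how. A score can understate an effect by the local loss, and it can overstate an effect only by information that the model missed earlier. For the worst-case model, and within the entropy budget of Thm. 2, no procedure with subexponentially many sequences can conclude more.

## A Limitations

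**Scope.** Our graphs are indexed by positions. We make no optimality claim for summary graphs over event types. A real mechanism has small strength when other events nearly determine its cause.

**Worst-Case Models.** Thm. 2 supplies one model for each score profile, and its processes have some very small transition probabilities. A particular model, or an overlap assumption, may permit stronger conclusions.

**Practice.** Interpreting the scores requires bounds on the excess losses, which involve the unknown entropy of $P$. We have not optimized the dependence of $n$ on $\zeta$, and we report no experiments.

## B Proofs

### B.1 Proof of Lem. 1 (Two Readings of the Gain)

(i) The law $\pi_C(\cdot\mid x)$ depends only on $x_{<t}^{-j}$, so $\bar Q$ is a conditional law given $x_{<t}^{-j}$. Hence
$$\mathbb E\log\tilde Q_t(X_t\mid X_{<t})=-H(X_t\mid X_{<t})-\tilde\epsilon_t,$$
$$\mathbb E\log\bar Q(X_t\mid X_{<t}^{-j})=-H(X_t\mid X_{<t}^{-j})-b(C,t).$$
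Subtracting gives (i).

(ii) By Bayes' rule,
$$g_{j,C,s}(x)=\log\pi_{C\cup\{s\}}(x_j\mid x)-\log\pi_C(x_j\mid x).$$
The sum therefore telescopes to
$$\mathbb E\log\pi_{C_k}(X_j\mid X)-\mathbb E\log\tilde Q_j(X_j\mid X_{<j}).$$
By (2) this is at most $B$. The law $\pi_{C_k}(\cdot\mid x)$ depends only on $x_{\le t}^{-j}$, so Gibbs' inequality bounds the first expectation by $-H(X_j\mid X_{\le t}^{-j})$. The second expectation equals $-H(X_j\mid X_{<j})-\tilde\epsilon_j$. Now apply (1). ∎

### B.2 Proof of Thm. 1 (Soundness)

By (2), every gain lies in $[-B,B]$. For a fixed triple $(j,C,t)$, Hoeffding's inequality gives
$$\Pr\big(|\hat g-T(C,t)|>\zeta/4\big)\le2\exp\big(-n\zeta^2/(32B^2)\big).$$
There are at most $L^{2+4B/\zeta}$ triples with $|C|\le4B/\zeta$. With probability at least $1-\delta$, all of them are estimated to within $\zeta/4$. We work on this event.

Fix $j$, and write $T_t$ for the population mean of the gain tested at $t$. As long as $|C|\le4B/\zeta$, each admitted position satisfies
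$$T_t\ge V_{jt}+\zeta/4.\tag{5}$$
After an admission, Lem. 1(ii) then gives $|C|\zeta/4\le B$. By induction, $|C|\le4B/\zeta$ throughout, so every test is accurate.

For every $t$, Lem. 1(i) and (2) give
$$I_{jt}\le T_t+\tilde\epsilon_t\le\hat g+\epsilon_t+\zeta/2\le V_{jt}+\epsilon_t+\zeta.$$
This is (3).

If no position up to $t$ was admitted, (4) is trivial. Otherwise (5), Lem. 1(ii) and (2) give
$$\sum_{j<s\le t}V_{js}\le\sum_{s\le t\text{ admitted}}T_s-\frac\zeta4\le\epsilon_j+\sum_{j<s\le t}I_{js}.\qquad∎$$

### B.3 Proof of Thm. 2 (Completeness)

Let $M=\lfloor q/8\rfloor\ge2$, so that $h=\log M$. Each sequence will have a *true time* $\sigma\in\{0,\dots,D,\infty\}$, at which the other tokens first determine the source's value. It will also have an *apparent time* $\tau\in\{1,\dots,D,\infty\}$, at which that value is repeated openly. We will always have $\sigma\le\tau$.

**Step 1: From a point of the polytope to a flow.** We construct masses $\mu(\sigma,\tau)\ge0$ on the pairs $\sigma\le\tau$, with total $h$, such that
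$$\sum_\sigma\mu(\sigma,i)=v_i,\qquad\sum_\tau\mu(i,\tau)=y_i\qquad(1\le i\le D),\tag{6}$$
$$\sum_{\tau>i}\mu(i,\tau)\le e_i\qquad(0\le i\le D).\tag{7}$$

For $1\le i\le D$, set $\mu(i,i)=\min(y_i,v_i)$. Give index $i$ the supply $(y_i-v_i)_+\le e_i$ and the demand $(v_i-y_i)_+$. Give index $0$ the supply $e_0$.

The cumulative inequalities of $\Lambda(v,e)$ say that the demand up to any index is at most the supply up to that index. An index with positive demand has no supply. We can therefore meet the demands in increasing order, using supply from strictly earlier indices. Let $\mu(l,i)$ be the amount that $l$ sends to $i$.

For $1\le l\le D$, let $\mu(l,\infty)$ be the unused supply of $l$, and set $\mu(0,\infty)=0$. The mass assigned so far is at most
$$\sum_iv_i+\sum_i(y_i-v_i)_+=\sum_i\max(y_i,v_i)\le h.$$
Put the remainder at $(\infty,\infty)$. Then (6) and (7) hold.

**Step 2: Labels.** Divide $[0,h)$ into half-open intervals of lengths $v_1,\dots,v_D,h-\sum_iv_i$, labeled $\tau=1,\dots,D,\infty$. Subdivide these into intervals of lengths $\mu(\sigma,\tau)$.

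A string $\nu\in\mathbb Z_M^m$ defines the point $h\sum_l\nu_lM^{-l}$, and thus labels $\sigma(\nu)$ and $\tau(\nu)$. The map $\tau$ does not depend on $y$. For uniform $\nu$, each label pair has probability within $M^{-m}$ of $\mu(\sigma,\tau)/h$. Pairs of mass zero never occur.

**Step 3: The process.** Identify $8M$ of the symbols with quadruples consisting of a *payload* in $\mathbb Z_M$, two *coin* bits and a *check* bit. Mechanisms read any other symbol as the zero quadruple. Every token draws its two coins uniformly and independently.

The sequence is
$$R_0,\ Z_0,\ R_1,\ Z_1,\ \dots,\ R_D,\ Z_D.$$
The token $Z_0$ is the source, at position $j$. For $i\ge1$, the token $Z_i$ is the target at position $t_i$. Each *register* $R_i$ is a string of tokens:

- $R_0$ has $m$ tokens with check bit $0$ and independent uniform payloads. These payloads form $\nu$.
- $R_1$ copies the payloads of $R_0$, token by token. For $i\ge2$, $R_i$ copies the payloads of $R_{i-1}$ and of $Z_{i-1}$.
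- The check bit of a copy is the first coin of the token it copies.

The check bit of $Z_i$ is the parity of the second coins of $R_i$. The registers and check bits serve only to ensure (c).

The family is indexed by all functions $K:\mathbb Z_M^m\to\mathbb Z_M$. The payload $a$ of the source is $K(\nu)$ if $\sigma=0$, and is uniform otherwise. For $i\ge1$, the payload of $Z_i$ is
$$z_i=\begin{cases}
a&\text{if }\sigma=i=\tau,\\
a+K(\nu)&\text{if }\sigma=i<\tau,\\
K(\nu)&\text{if }\sigma=0,\ \tau=i,\\
z_\sigma-K(\nu)&\text{if }1\le\sigma<i=\tau,\\
\text{independent uniform}&\text{otherwise.}
\end{cases}$$
This mechanism reads $\nu$ and $z_\sigma$ from $R_i$. It reads the source only when $\sigma=i$.

The model $Q$ is the same construction with $\sigma$ replaced by $\tau$. Under $Q$, the payload $a$ is uniform, $z_i=a$ if $\tau=i$, and $z_i$ is uniform otherwise. Thus $Q$ depends on neither $y$ nor $K$, and it is the process obtained for $y=v$.

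The length is $(D+1)(m+1)+D(D-1)/2$. Take the largest $m$ that fits in $L$, and pad with independent uniform symbols. Then $m\sim L/(D+1)$. Take $L$ large enough that $(D+1)hM^{-m}\le\eta/2$.

**Step 4: Strengths.** Condition on all tokens before $Z_i$ except the source. This fixes $\nu$ and $\sigma$. If $\sigma\ne i$, then $Z_i$ is conditionally independent of the source. If $\sigma=i$, no earlier token has read $a$, so $a$ is conditionally uniform. In that case $z_i$ is a bijective function of $a$, and the other parts of $Z_i$ carry no information about the source. Hence
$$I_{jt_i}=h\Pr(\sigma=i).$$
By (6), this is within $\eta/2$ of $y_i$. If $y_i=0$, the mechanism of $Z_i$ does not read the source on any history. Registers and padding never read it. This proves (a).

Every other possible edge joins a token to its copy, or a token of $R_i$ to $Z_i$. In each case the parent has a coin that only this child reads. That coin is uniform given all the other tokens preceding the child, and it is determined once the child is also known. The strength is therefore at least $\log2$. This proves (c).

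**Step 5: Losses.** The mechanisms of $P^K$ and $Q$ coincide at registers and padding. On histories possible under $P^K$, the third and fourth cases in the definition of $z_i$ both return $a$, as $Q$ does. So, for $0\le i\le D$, the two mechanisms of $Z_i$ differ on such histories only when $\sigma=i<\tau$. There the payload is deterministic under $P^K$ and uniform under $Q$. The excess loss is thus
$$h\Pr(\sigma=i<\tau)\le e_i+\eta/2,$$
by (7). This proves (b).

**Step 6: Indistinguishability.** Fix $\nu$ and let $K(\nu)$ be uniform. If $\sigma=0$, then $a$ is uniform. If $1\le\sigma<\tau$, then $z_\sigma$ is uniform and independent of $a$. Whenever $\tau$ is finite, $z_\tau=a$. In every case the sequence has the law $Q(\cdot\mid\nu)$.

For uniformly random $K$, distinct strings $\nu$ have independent keys. So $n$ sequences from $P^K$ can be coupled with $n$ sequences from $Q$ to agree unless two of them share $\nu$. That event has probability at most $n^2M^{-m}$.

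Put $c=h/(4(D+1))$. For large $L$, the condition $n\le e^{cL}$ implies $n\le M^{m/3}$, so this probability is at most $\eta/2$.

**Step 7: Full support.** In $Q$ and in every $P^K$, mix each mechanism with the uniform law on $\mathcal X$, with weight $\xi>0$.

A mechanism that ignored a position still ignores it, so the zero strengths in (a) remain zero and no new type of edge appears. All strengths are continuous in $\xi$.

On histories that were possible before mixing, joint convexity shows that the divergence between the two mechanisms does not increase. The other histories have total probability at most $L\xi$, and their divergence is at most $\log(q/\xi)$. So each excess loss increases by at most $L\xi\log(q/\xi)$. Identical mechanisms remain identical.

Each law of $n$ sequences changes by at most $nL\xi$ in total variation.

For fixed $L$ there are finitely many maps $\sigma$ and $K$. A single sufficiently small $\xi$ therefore gives (a)–(d) for all $y$. ∎

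**Remark (Many Sources).** If $e_0=0$, the label $\sigma=0$ never occurs. We may then replace $Z_0$ by $k$ tokens with independent uniform payloads and check bit $0$, and let $a$ be the sum of their payloads. Given the other $k-1$ payloads, each one is a bijective function of $a$. Hence Step 4 proves (a) for each of the $k$ sources, and (c) for all edges that do not start at a source. Steps 5–7 go through for $n\le M^{m/3}$. Taking $m=\lceil\sqrt L\rceil$ leaves $k=L-O(\sqrt L)$ sources and $O(\sqrt L)$ other edges, and (d) holds for every polynomial $n$.

### B.4 Proof of Cor. 1 (Noise Floor)

(i) Let $u\le t$ be the last position with $V_{ju}>I_{ju}$. If there is none, the sum is zero. Otherwise, (4) at $u$ gives
$$\sum_{j<s\le u}(V_{js}-I_{js})_+\le\epsilon_j+\sum_{j<s<u}(I_{js}-V_{js})_+.$$
By (3) and $V_{js}\ge0$, each summand on the right is at most $\min(I_{js},\epsilon_s+\zeta)$. This proves the bound. The two special cases follow from it and from (3).

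(ii) Apply Thm. 2 with $D=d+1$, all $e_i=\epsilon$, $v_i=(y_i-\epsilon)_+$ for $i\le d$, and $v_{d+1}=F$. Since $\sum_{i\le d+1}v_i=\epsilon+\sum_{i\le d}y_i$, both
$$(y_1,\dots,y_d,0)\qquad\text{and}\qquad(y_1,\dots,y_d,F+\epsilon)$$
lie in $\Lambda(v,e)$. Both meet the entropy budget. The two families share a model, and their data are within total variation $2\eta$. We may assume $\eta<1/6$, which rules out success probability $2/3$ on both. ∎

### B.5 Proof of Cor. 2 (Minimax False Edges)

(i) By (3), every true edge has score at least $\gamma-\epsilon'$. By Cor. 1(i), the scores of the non-children of $j$ sum to at most $(d+1)\epsilon'$. This gives the first bound. The count is an integer, the floor function is right-continuous, and $d\le(\log q)/\gamma$. So one small $\zeta$ gives the bound $\lfloor(d+1)\rho\rfloor$ for all $d$. Summing over $j$ gives the total.

(ii) Choose $\gamma_0>\gamma$ and $0<\epsilon_0<\epsilon$ such that
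$$r(\gamma_0-\epsilon_0)\le(d+1)\epsilon_0,\qquad(d+r)\gamma_0\le h.$$
Take $D=d+r$, all $v_i=\gamma_0-\epsilon_0$ and all $e_i=\epsilon_0$. Let $y^{(1)}$ have all entries equal to $\gamma_0$. Let $y^{(0)}$ have $d$ entries $\gamma_0$ followed by $r$ zeros. The two displayed inequalities show that both vectors are admissible in Thm. 2.

Choose $\eta\le\min\{\gamma_0-\gamma,\ \epsilon-\epsilon_0,\ \log2-\gamma,\ 1/12\}$. Both families then lie in $\mathcal C(\gamma,\epsilon)$.

On the family of $y^{(1)}$, the procedure reports all $D$ pairs $(j,t_i)$ with probability at least $2/3$. By (d), it does so on the family of $y^{(0)}$ with probability at least $2/3-2\eta\ge1/2$, averaged over $K$. Some $K$ attains this average, and for that process $r$ of the reported pairs are false.

(iii) Choose $d$ with $(d\rho-1)/(d+1)>\rho_0$, put $r=\lceil d\rho\rceil-1$, and take $q$ so large that $(d+r)\gamma<h$. Since $r<d\rho$, the argument of (ii) works with $e_0=0$.

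Apply it to the many-source construction, and to the event that all $kD$ source–target pairs are reported. We obtain a process with $|\mathcal E|=kd+O(\sqrt L)$ on which the procedure reports $kr$ false edges with probability at least $1/2$. Finally, $kr/(|\mathcal E|+L)\to r/(d+1)>\rho_0$. ∎

### B.6 Proof of Prop. 1 (One Sequence Is Not Enough)

Let $U$ be uniform on $\mathcal X$. Choose a positive law $U'\ne U$ with $D_{\mathrm{KL}}(U'\|U)\le\epsilon$. Choose a positive channel $W$ whose mutual information under uniform input is at least $\gamma$.

Cut the sequence into $\lfloor L/w\rfloor$ blocks of length $w$, followed by padding. Each block has $w-2$ marker tokens and then two tokens $A,Y$. Under $P_0$, all tokens are independent and uniform. The process $P_\theta$ differs only in block $\theta$, where the markers are independent with law $U'$ and $Y\sim W(\cdot\mid A)$. Its only edge is $A\to Y$ in that block.

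The model predicts $U$ everywhere except at the tokens $Y$. There it runs a likelihood-ratio test on the markers of the block. It predicts $W(\cdot\mid A)$ if they favor $U'$, and $U$ otherwise.

Both error probabilities of this test tend to zero as $w$ grows, and the divergences between $W(\cdot\mid a)$ and $U$ are finite in both directions. So, for a constant $w$, all pairs $(P_\theta,Q)$, including $(P_0,Q)$, lie in $\mathcal C(\gamma,\epsilon)$.

We have $P_\theta\le q^wP_0$ pointwise. An event of probability at least $1/2$ under $P_\theta^{\otimes n}$ therefore has probability at least $\frac12q^{-wn}$ under $P_0^{\otimes n}$. Apply this to the event that the edge of block $\theta$ is reported, and sum over $\theta$. ∎

### B.7 Proof of Cor. 3 (Phase Transition)

Suppose $\epsilon<\gamma^2/\log(4q)$, and choose $\zeta$ so that $\epsilon'=\epsilon+\zeta$ satisfies the same bound. By (1) and $\gamma<\log2$, every out-degree $d$ satisfies $d+2\le\log(4q)/\gamma$. Hence $(d+2)\epsilon'<\gamma$. By Cor. 2(i), each source has fewer than one false edge, so $O(\log L)$ sequences give exact recovery.

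For necessity, use the processes of B.6. The events that the output equals the graph of $P_\theta$ are disjoint, and each has probability at least $\frac12q^{-wn}$ under $P_0^{\otimes n}$. Thus $\lfloor L/w\rfloor\le2q^{wn}$, which gives $n=\Omega(\log L)$.

Now suppose $\epsilon>\gamma^2/h$. Since $\gamma<h$, we may decrease $\epsilon$ if necessary so that also $\epsilon<\gamma$. Put $d=\lceil h/\gamma\rceil-2\ge0$ and $r=1$. Then $(d+1)\gamma<h$ and $(d+2)\epsilon>\gamma$, and the latter says $r<(d+1)\rho$. The proof of Cor. 2(ii) gives two families with different graphs and the same model. For $n\le e^{cL}$, their data are within total variation $1/6$. No procedure can succeed on both with probability $2/3$. ∎

### B.8 Proof of Cor. 4 (Sample-Level Scores)

For two laws $p,p'$ with $D_{\mathrm{KL}}(p\|p')=\kappa$, Pinsker's inequality gives
$$\mathbb E_p\big(\log(p'/p)\big)_+\le\sum_x\big(p'(x)-p(x)\big)_+\le\sqrt{\kappa/2}.$$
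Hence $\mathbb E_p|\log(p/p')|\le\kappa+\sqrt{2\kappa}$. By concavity, the same bound holds for conditional laws with average divergence $\kappa$.

Write $b_t$ for the term $b(C,t)$ of Lem. 1 at the test of $t$. Since
$$g_{jt}(x)-\iota_{jt}(x)=\log\frac{P(x_t\mid x_{<t}^{-j})}{\bar Q(x_t\mid x_{<t}^{-j})}-\log\frac{P(x_t\mid x_{<t})}{\tilde Q_t(x_t\mid x_{<t})},$$
we obtain
$$\mathbb E|g_{jt}-\iota_{jt}|\le b_t+\sqrt{2b_t}+\epsilon'+\sqrt{2\epsilon'}.$$

All children of $j$ are admitted, by (3), and every admitted position has $T_t>0$, by (5). Lem. 1(ii) therefore gives $\sum_{t\text{ child}}(T_t-I_{jt})\le\epsilon'$. By Lem. 1(i),
$$\sum_{t\text{ child}}b_t\le(d+1)\epsilon'\le2d\epsilon'.$$
Averaging over the children and using concavity gives the bound $3\epsilon'+(2+\sqrt2)\sqrt{\epsilon'}\le3\epsilon'+4\sqrt{\epsilon'}$. ∎
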